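# Query Answering under Repairs of Guarded Stratified Rules Is First-Order Rewritable or LogSpace-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule repair semantics answers a query over the preferred consistent subsets of an unreliable rule set. Its authors left open which cases are first-order rewritable. We prove a gap theorem for guarded existential rules with stratified negation. For every such rule set, every preference and every Boolean conjunctive query with covered negation, query answering is either first-order rewritable or LogSpace-hard under first-order reductions. The second case holds exactly when there is a finite gadget that we call a switch. The theorem needs no bound on arities, and it holds for all Boolean queries of stratified Datalog with guarded negation. Stratification cannot be dropped. With full negation, guarded rules under prioritized repairs express every isomorphism-closed query in the Boolean hierarchy, up to a first-order side condition. The gap then disappears, and rewritability is undecidable.

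## 1 Introduction

When an ontology contradicts a database, the fault may lie with the rules. Wan et al. (2016) proposed to answer queries over all *rule repairs*, the preferred subsets of the rules that have a stable model together with the data. They showed that the data complexity is PTime-complete for guarded rules with stratified negation, and lies in the Boolean hierarchy BH for guarded rules with full negation. They closed by asking for first-order rewritable classes, whose queries can be handed to a relational database system.

One would like to know, for each ontology and query, what prevents a rewriting and what its absence costs. Larose and Tesson (2009) proved that a finite-domain constraint satisfaction problem is first-order definable or LogSpace-hard. Bienvenu et al. (2014) connected these problems with description logic queries. Lutz and Sabellek (2022) showed that conjunctive queries under $\mathcal{EL}$ ontologies are in $\mathrm{AC}^0$, NL-complete or PTime-complete. Such gaps are not automatic: temporal ontologies have queries strictly between first-order logic and LogSpace (Kurucz et al. 2023).

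Under rule repairs, the answer depends on the preference as well as on the rules.

**Example 1.** Let $Q$ be $\exists x\,(\mathit{Exposed}(x)\wedge \mathit{Server}(x))$, and let $\Sigma$ consist of

$$
\begin{aligned}
\mathit{Link}(x,y)&\to \mathit{Exposed}(y), &(1)\\
\mathit{Link}(x,y),\mathit{Exposed}(x)&\to \mathit{Exposed}(y), &(2)\\
\mathit{Exposed}(x),\mathit{Safe}(x)&\to\bot. &(3)
\end{aligned}
$$

If (3) is the least trusted rule, every repair contains (1). This rule subsumes (2), so $Q$ is rewritable. If (1) is the least trusted, two isolated facts $\mathit{Link}(a,b)$ and $\mathit{Safe}(b)$ force its removal, and $Q$ then asks for graph reachability. The subset $\{(2),(3)\}$ is not rewritable, but only the second preference lets this affect the answer.

The known gap theorems concern queries that are preserved under homomorphisms, or whose complements are. Their proofs start from a large minimal witness. Queries under rule repairs have neither preservation property, so the effect of a long derivation may be cancelled elsewhere. Higher arities add a second difficulty: a long derivation may revolve around one fixed element, and so need not have large diameter.

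Our contributions are as follows.

- For guarded stratified rules, any preference and any covered query, query answering is first-order rewritable or LogSpace-hard. One kind of finite obstruction accounts for every hard case (Theorem 2). As far as we know, the gap is new even for negation-free guarded rules of arbitrary arity under the classical semantics.
- The same holds for all Boolean queries of stratified Datalog with guarded negation (Theorem 1).
- For guarded rules with full negation, prioritized repairs realize every isomorphism-closed query in BH, up to a first-order side condition (Theorem 3). Of the four languages studied by Wan et al., exactly one has the gap (Table 1).

The proof is by induction on arity. The facts around a tuple form an instance of smaller arity, and by induction their behaviour obeys first-order equations. If there is no obstruction, these equations have at most one solution. Beth's theorem then gives a rewriting.

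## 2 Preliminaries

**Databases.** An *instance* is a possibly infinite set of facts over a finite schema, and a *database* is a finite instance. Nullary predicates are allowed. A *face* is a tuple of distinct elements that occur together in one fact. The empty tuple is always a face. We treat tuples as sets when convenient, and write $\uplus$ for disjoint union. Quantifiers range over the elements that occur in facts.

**Normal Existential Rules.** A rule $r$ has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. Here $\varphi$ is a conjunction of atoms and negated atoms, and $\psi$ is a conjunction of atoms or $\bot$. Stable models are taken after replacing each $z\in\mathbf z$ by the Skolem term $f^r_z(\mathbf x)$, and they must not contain $\bot$. Ground Skolem terms are called *nulls*.

A rule is *guarded* if one positive body atom contains all its universal variables. A rule set is *stratified* if predicates can be given levels so that each head predicate is at least as high as the positive body predicates and higher than the negated ones.

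An atom *covers* another if it contains all its arguments. A *covered query* is an existentially closed conjunction of atoms and negated atoms in which each negated atom is covered by a positive one.

**Rule Repairs.** An ontology is a pair $O=(\Sigma,\preceq)$, where $\preceq$ is a preorder on the subsets of the finite rule set $\Sigma$. A subset $\Sigma'$ is *consistent* with $D$ if $D\cup\Sigma'$ has a stable model. A *repair* is a $\preceq$-maximal consistent subset. We write $\langle D,O\rangle\models Q$ if $Q$ holds in all stable models of $D\cup\Sigma'$ for all repairs $\Sigma'$. For an ordered partition $P$ of $\Sigma$, the preference $\subseteq_P$ compares two subsets by inclusion on the first block where they differ.

Databases range over a fixed data schema, which may be chosen freely. The pair $(O,Q)$ is *first-order rewritable* if some first-order sentence holds in exactly those databases $D$ with $\langle D,O\rangle\models Q$.

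**Guarded Negation Datalog.** An instance is *injective* if no fact repeats an argument. Given finitely many named constants, let $D^\flat$ be obtained from $D$ by recording these constants and all repetitions in the predicate names. For example, if $c$ is named, $R(a,c,a)$ becomes $R_{1c1}(a)$. This encoding and its inverse are first-order definable. Programs below run on injective instances only.

A *program* is a stratified Datalog program such that

- there are no constants, and no atom repeats a variable;
- input predicates do not occur in heads;
- every non-nullary head or negated atom is covered by a positive input atom of the body.

A *GN query* is the class of injective instances, finite or infinite, on which a program derives a designated nullary fact. Up to the encoding $\flat$, these are the Boolean GN-Datalog queries of Bárány, ten Cate and Otto (2012). They are closed under Boolean operations. All derived facts lie on faces of the input. By introducing nullary predicates, we assume that the variables of each body are connected through its positive atoms.

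The *model* of a program on $I$ is its unique stable model. Thus a set $M\supseteq I$ is the model iff

$(\ast)$ $M$ is closed under the rules, and each fact of $M$ has a finite derivation from $I$ whose negated atoms are false in $M$.

**Known Results.** Besides Beth's definability theorem, the gap theorem uses the following.

1. Guarded negation first-order logic is built from atoms by $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains the free variables of $\varphi$. Each satisfiable sentence has a finite model (Bárány, ten Cate and Segoufin 2015).
2. Deciding whether a product of $n$ permutations of $\{1,\dots,n\}$ maps $1$ to $n$ is LogSpace-complete under first-order reductions (Immerman and Landau 1995).
3. Suppose that a class and its complement each consist of the reducts of the models of a first-order sentence with extra sorts and predicates. Then the class is first-order definable. This is many-sorted Craig interpolation (Feferman 1968).

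## 3 From Rule Repairs to Guarded Negation

We first remove the existential quantifiers and the repairs. The argument adapts the analysis of the guarded chase by types (Calì, Gottlob and Lukasiewicz 2012).

**Proposition 1.** *Let $O=(\Sigma,\preceq)$ with $\Sigma$ guarded and stratified, and let $Q$ be a covered query. Name the constants of $\Sigma$ and $Q$. There is a GN query $L$ such that $\langle D,O\rangle\models Q$ iff $D^\flat\in L$.*

*Proof.* Treat $\bot$ as an ordinary nullary predicate. Every subset of $\Sigma$ then has one stable model over $D$. Whether $\langle D,O\rangle\models Q$ is a fixed Boolean function of the truth values of $\bot$ and $Q$ in these models. So it suffices to treat one rule set, with stable model $M(D)$, and one covered query.

Split each rule $r$ into $\varphi\to T_r(\mathbf x)$ and $T_r(\mathbf x)\to\exists\mathbf z\,\psi$, and give $T_r$ the least level occurring in $\psi$. Call these rules of the first and second kind. Next apply the encoding $\flat$ to all variants of the rules and the query obtained by identifying variables or replacing them by named constants. This only renames the facts of $M(D)$, and turns the query into a union of covered queries. So assume that all facts are injective and no constants are named.

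The *base* of a term is the set of database elements occurring in it. Guardedness gives the following by induction on derivations. A null-free fact lies on a face of $D$. In any other fact, all nulls have the same base, and this base is a face that contains the remaining arguments.

For a face $\mathbf c$, let $M[\mathbf c]$ consist of the facts whose terms have their bases in $\mathbf c$, and let $\tau(\mathbf c)$ be its null-free part. The set $M[\mathbf c]$ is closed under the rules. By the previous paragraph, a rule instance that derives a fact of $M[\mathbf c]$ containing a null has its positive body in $M[\mathbf c]$. Hence
$$M[\mathbf c]=M(\tau(\mathbf c)).$$

We compute the null-free facts by a program that works on copies of the input predicates. It contains the rules of the first kind. It also contains a *summary rule* for each level $\ell$, each set $\tau$ of atoms of level at most $\ell$ over variables $\mathbf x$, and each null-free atom $A\in M(\tau)$ of level $\ell$. This rule derives $A$ from $\tau$ and the negations of all other atoms over $\mathbf x$ of level below $\ell$. The length of $\mathbf x$ is bounded by the arity of the data schema. In each rule we require the variables to form a face, by adding an input atom in all possible ways.

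We check correctness by induction on $\ell$. Summary rules are sound, because $M[\mathbf c]=M(\tau(\mathbf c))$ and level $\ell$ is monotone once the lower levels are fixed. For completeness, take a derivation of a null-free fact of level $\ell$. Its last step may be a null-free instance of a rule of the first kind. Otherwise, cut the derivation at the first null-free facts below its root. What remains lies in one $M[\mathbf c]$, so a summary rule derives the fact from lower levels and from facts with shorter derivations.

Finally, consider a match of a covered query. Group the variables sent to nulls into the components connected by positive atoms. All literals that involve one component are evaluated in one $M[\mathbf c]$. Whether they have such a match, for given values of the other variables, depends only on $\tau(\mathbf c)$. So the query is a finite union of conjunctions of tests on faces, and each conjunction is a legal body for the goal. ∎

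## 4 Gluing Instances

In this section we fix a program with at most $q$ variables per rule, and let $L$ be its query.

A homomorphism $h:I'\to I$ is *exact* if, for each face $\mathbf c$ of $I'$, the facts over $\mathbf c$ correspond exactly to those over $h(\mathbf c)$. If $M$ is the model on $I$, its *pull-back* consists of the facts $A(\mathbf c)$ such that $\mathbf c$ is a face of $I'$ and $A(h(\mathbf c))\in M$. Heads and negated atoms lie on faces, so the pull-back is closed under the rules. By $(\ast)$, it is the model on $I'$ if its facts are derivable. This holds whenever each rule instance that fires in $M$ can be lifted with any prescribed preimage of its head.

An exact homomorphism is a *cover* if, for each face $\mathbf c$ of $I'$, every face extending $h(\mathbf c)$ lifts to a face extending $\mathbf c$.

An instance is *$N$-acyclic* if each set $B$ of at most $N$ elements has a *join tree*. This is a finite tree of faces contained in $B$, such that every face contained in $B$ lies in some node, and the nodes containing any given element form a subtree. For fixed $N$ this is a first-order property. The usual unravelling of an instance into a tree of faces is a cover that is $N$-acyclic for all $N$.

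**Lemma 1.**
*(a) Gluing further copies of a part of an instance along a set that contains all the elements it shares with the rest changes no fact over the original elements.*
*(b) If $I$ is $q$-acyclic and $I'$ covers $I$, then $I\uplus K\in L$ iff $I'\uplus K\in L$, for all $K$.*

*Proof.* (a) The map that identifies the copies is exact. A rule instance lifts into the rest together with one copy, chosen to contain the prescribed head.

(b) Bodies are connected, so a rule instance lies in $I$ or in $K$. In the first case, take a join tree of its elements and root it at a node containing the head. Lift the nodes from the root downwards. Each node meets the earlier ones only within its parent, so the cover property applies at every step. ∎

An *expansion* of an instance adds facts of derived predicates on its faces. A *pattern* at a nonempty face $\mathbf c$ is a conjunction of literals over $\mathbf c$ and at most $q$ existential variables. Each variable must be linked to $\mathbf c$ by positive atoms, and each negated atom with a variable must be covered by a positive atom. The *type* of $\mathbf c$ in an expansion is the set of patterns true at $\mathbf c$. There are finitely many types.

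**Lemma 2.** *Let $M$ be the model on $Y$. Let $Z$ be an expansion of $X$ with the same nullary facts as $M$, all of whose types occur in $M$. At each nonempty face of $X$, attach a fresh copy of $Y$ along a face of the same type, and add one disjoint copy of $Y$. The model on the result is the union of $Z$ and the copies of $M$, and every face keeps its type.*

*Proof.* Glued faces carry the same facts, so $Z$ and the copies of $M$ are induced parts of the union. Consider a match of a pattern at a face of $X$. If a copy is attached at $\mathbf d$, then the variables sent into that copy outside $\mathbf d$, together with their literals, form a pattern at $\mathbf d$. By equality of types they can be moved into $Z$. Doing this for every copy gives a match in $Z$. For a face in a copy, first move the variables in the other copies into $Z$, and then move those in $Z$ into the given copy. Thus types are preserved.

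The body of a rule instance with variables gives a pattern at a nonempty face containing its head. The type of this face occurs in $M$, so the head holds. Every fact lies in a copy of $M$ and has its derivation there. Now apply $(\ast)$. ∎

**Lemma 3.** *Every nonempty GN query contains a finite instance.*

*Proof.* Let $M$ be the model on some $Y\in L$. Choose one face of each type in $M$. Let $n$ bound the depth of derivations for the nullary facts and the facts over these faces. Starting with $Z=M$, apply Lemma 2 repeatedly, always attaching along the chosen faces. The union of all stages is closed under the rules, and each of its facts has a derivation of depth at most $n$.

So the following statement is satisfiable: the input is injective, and $n$ rounds of each stratum produce a set that is closed under the rules and contains the goal. Unfolding the rounds expresses this in guarded negation first-order logic. Hence it has a finite model, which belongs to $L$. ∎

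A *substitution* $\Gamma$ consists of a finite set of elements called *hubs*, an instance $\Gamma_0$ over the hubs, and a finite *gadget* for each predicate $P$ of a new schema. The gadget is an instance over the hubs, the argument places of $P$, and private elements. We obtain $\Gamma(I)$ from $\Gamma_0$ by adding, for each fact of $I$, a copy of its gadget with fresh private elements.

**Lemma 4.** *$\Gamma^{-1}(L)$ is a GN query.*

*Proof.* An element of $\Gamma(I)$ is a hub, an element of $I$, or a private element named by a fact of $I$. Each face lies in $\Gamma_0$ or in one gadget copy. So a fact over a face can be coded by a predicate that records the kinds of its arguments, applied to the elements of $I$ that it mentions. If it has a private argument, these are all arguments of the naming fact.

Replace each rule by its finitely many coded variants, one for each choice of kinds and of identifications among the naming variables. Coded input predicates are defined by nonrecursive rules from $I$. Unfold their positive occurrences. An atom that covered a head or a negated atom then becomes an input atom that covers its code. ∎

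A *$k$-pointed* instance has $k$ distinct designated elements, its *points*. Its *code* records the points in the predicate names, as in $D^\flat$. For $k$-pointed $R$ and $C$, let $R\oplus C$ be their union with the points identified and all other elements kept apart. We call $C$ a *context*.

We say that $R$ and $R'$ are *interchangeable* if, for all $C$, the models on $R\oplus C$ and $R'\oplus C$ have the same facts over the elements of $C$. This includes the points and the nullary facts. They are *equivalent*, written $R\equiv R'$, if $R\oplus C\in L\Leftrightarrow R'\oplus C\in L$ for all $C$. A *class* is an equivalence class of $\equiv$.

**Lemma 5.**
*(a) For each $k$, the $k$-pointed instances fall into finitely many sets of interchangeable instances, called profiles. Each profile, and hence each class, is a GN query on codes and has a finite member.*
*(b) Let any number of parts be attached to a base instance along tuples of bounded length. Replacing them by interchangeable parts changes no fact over the base.*
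*(c) Replacing them by equivalent parts does not change the class of the whole, for any choice of points in the base.*

*Proof.* (a) Translate the program to codes as in Lemma 4, and make its bodies connected. The code of $R\oplus C$ is the disjoint union of the two codes, so these interact only through nullary facts.

The profile of $R$ records the nullary input facts of its code. For each set $V$ of nullary facts, it also records which nullary heads fire when the remaining rules are evaluated on the code with all nullary atoms read from $V$. The profiles of $R$ and $C$ determine the nullary facts of the union, by least fixpoint iteration in each stratum. These in turn determine the facts over $C$. Each entry of a profile is a GN query, and Lemma 3 gives finite members.

(b) Let $I_J$ be the instance in which the parts indexed by $J$ are replaced. We show by induction on strata that the facts over the base do not depend on $J$, and that those over part $i$ depend only on whether $i\in J$.

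Let a fact over part $i$ hold in $I_J$, and let $J'$ agree with $J$ on $i$. A derivation of the fact touches finitely many parts. Let $J''$ agree with $J$ on these and on $i$, and with $J'$ elsewhere. By the induction hypothesis, the derivation is valid in $I_{J''}$. Finitely many replacements, none at $i$, lead from $I_{J''}$ to $I_{J'}$, so the fact holds there. Facts over the base are treated in the same way.

(c) A context can be added to the base, so it suffices to preserve membership in $L$. By (a) and (b), assume that all parts come from a finite list of finite instances. By Lemma 1(a), repeated parts do not matter. Mark each attachment tuple with a predicate naming the old and the new part. Two substitutions then produce the old and the new instance. The marked bases on which their answers differ form a GN query. It has no finite member, since finitely many parts can be replaced one at a time. By Lemma 3 it is empty. ∎

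## 5 Switches

The obstruction to rewriting is a family of parallel tracks on which the query detects how the ends are paired.

**Definition 1.** Let $\alpha_0,\alpha_1,e,\beta_0,\beta_1$ be finite instances with a common set of hubs. Each $\alpha_i$ has a right port, each $\beta_j$ has a left port, and $e$ has a left and a right port, which are disjoint. All ports are tuples of distinct non-hub elements and have the same length. The *track* $t_{ij}^k=\alpha_i\,e^k\beta_j$ is formed by gluing copies along consecutive ports and along the hubs. We write $+$ for the union of tracks that share only the hubs. These data are a *switch* for $L$ if one of the families
$$\{t^k_{00}+t^k_{11}: k\ge1\},\qquad \{t^k_{00}+t^k_{01}+t^k_{10}: k\ge1\}$$
is contained in $L$ and the other is disjoint from $L$.

**Lemma 6.** *Let $L$ be a GN query.*
*(a) If $L$ has a switch, then $L$ is LogSpace-hard on databases under first-order reductions.*
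*(b) If $\Gamma^{-1}(L)$ has a switch, so does $L$.*

*Proof.* (a) Given permutations $\pi_1,\dots,\pi_n$ with $n\ge3$, create a port $(\ell,x)$ for $0\le\ell\le n$ and $1\le x\le n$. Put a copy of $e$ between $(\ell-1,x)$ and $(\ell,\pi_\ell(x))$. Attach $\alpha_1$ at $(0,1)$ and $\alpha_0$ at the other ports $(0,x)$. Attach $\beta_1$ at $(n,n)$ and $\beta_0$ at the other ports $(n,x)$. This is a first-order construction.

If the product maps $1$ to $n$, the result consists of $t^n_{11}$ and copies of $t^n_{00}$. Otherwise it consists of $t^n_{10}$, $t^n_{01}$ and copies of $t^n_{00}$. There is at least one such copy, and by Lemma 1(a) their number is irrelevant.

(b) Apply $\Gamma$ to the five components and add its hubs to theirs. This commutes with gluing, except that a fact shared by several components receives several gadget copies. These are harmless by Lemma 1(a). ∎

For the rest of this section, **$L$ is a GN query that has no switch and no nullary input predicate**, and $w$ bounds its input arities. Fix a class $s$ of $0$-pointed instances and a finite member $W$ of $s$. An instance $R$, with its points forgotten, is *absorbed* by $s$ if $R\uplus W\in s$. This depends only on the class of $R$. By Lemmas 1(a) and 5, a disjoint union of any number of instances is absorbed iff each of them is.

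The first step shows that absorption is a local property.

**Lemma 7.** *Let $X$ be countable, with every element in finitely many facts. Suppose that for each finite set $B$ of its elements, some absorbed instance has exactly the same facts meeting $B$ as $X$ has. Then $X$ is absorbed.*

*Proof.* By Lemma 5(a), there is a program whose nullary facts determine the class of its input. We use this program throughout the proof.

Exhaust $X$ by finite sets $B_1\subseteq B_2\subseteq\cdots$, and let $Y_j$ be the instance given for $B_j$. Then $Y=W\uplus\biguplus_jY_j$ has class $s$. Let $M$ be its model. Each face of $X$ has a copy in almost all $Y_j$. Pass to a subsequence on which the facts of $M$ over these copies are eventually constant, for every face. The limit, with the nullary facts of $M$, is an expansion $Z$ of $X$.

Balls of finite radius in $X$ are finite, and on each of them $Z$ agrees with $M$ in some $Y_j$. This has two consequences.

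- Every type of $Z$ occurs in $M$. So Lemma 2 gives an instance $F\supseteq X$ of class $s$ whose model induces $Z$ on $X$.
- Every non-nullary derived fact $A(\mathbf c)$ of $Z$ has a finite derivation in $Z$ from input facts and from facts disjoint from $\mathbf c$. To obtain it, take a derivation of its copy in $M$ and cut it at the first facts disjoint from $\mathbf c$. Bodies are connected, so what remains lies in a ball of fixed radius.

*Claim.* There are finite instances $E\subseteq F$ with the following properties.

1. $F$ has class $s$, and $E$ has the class of $X$.
2. Every fact of $F$ over a face of $E$ belongs to $E$.
3. $A^\emptyset(\mathbf c)$ implies $A^J(\mathbf c)$, for every derived predicate $A$ and every set $J$ of its positions.

The predicates in item 3 are defined as follows. The fact $A^\emptyset(\mathbf c)$ says that $\mathbf c$ is a face of $E$ and $A(\mathbf c)$ holds in the model on $F$. For $J\ne\emptyset$, each rule with head $A(\mathbf x)$ gives a rule with head $A^J(\mathbf x)$. Its positive input atoms are read in $E$, and its negated atoms are read in the model on $F$. Each positive derived atom $A'(\mathbf y)$ becomes $A'^{J'}(\mathbf y)$, where $J'$ marks the positions of $\mathbf y$ that hold a variable $x_i$ with $i\in J$.

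Items 1–3 form a GN query over two copies of the schema. It contains the pair $(X,F)$ above. Indeed, the cut derivations witness item 3, because no position is marked in a fact disjoint from $\mathbf c$. So Lemma 3 proves the claim.

Let $E_k$ consist of all facts $R((a_1,p_1),\dots,(a_m,p_m))$ such that $R(a_1,\dots,a_m)\in E$ and the *layers* $p_i\in\{0,\dots,k\}$ differ pairwise by at most one. Put $e=E_1$, with layers $0$ and $1$ as ports. Then $e^k=E_k$. Let $\alpha_1$ and $\beta_1$ have no facts. Let $\alpha_0$ and $\beta_0$ be copies of $F$, with the elements of $E$ as port. There are no hubs.

The projection of $t^k_{11}=E_k$ onto $E$ is exact. Each rule instance lifts into two consecutive layers that contain the prescribed head. So $t^k_{11}$ has the class of $X$.

The other three tracks project exactly onto $F$, by item 2. We show that the pull-back is derivable. By symmetry, assume that a copy of $F$ is attached at layer $0$. Nullary facts and facts in a copy of $F$ have their derivations in such a copy. Suppose that all facts within layer $p$ are derivable. If $A^J(\mathbf c)$ holds, then every lift of $A(\mathbf c)$ to layers $p$ and $p+1$ that puts the unmarked positions in layer $p$ is derivable. This follows by induction on the derivation of $A^J(\mathbf c)$: keep the layers of the marked variables, and put all other variables in layer $p$. By item 3, all facts within layers $p$ and $p+1$ are therefore derivable. Induction on $p$ shows that the three tracks have class $s$.

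If $X$ is not absorbed, some finite context $K$ distinguishes $X\uplus W$ from $W$. Adding a disjoint copy of $K$ to $\alpha_0$ gives a switch, a contradiction. ∎

**Definition 2.** An *$s$-tree* is a rooted tree, possibly infinite, in which each node $v$ carries a class $\lambda(v)$ and a pointed instance with between $1$ and $w$ points, called its *piece*. The points of each child are identified with a tuple of non-points of the parent's piece. We require that

(i) the members of $\lambda(v)$ are absorbed by $s$, and

(ii) the piece of $v$ belongs to $\lambda(v)$ once a member of $\lambda(u)$ is attached in place of each child $u$.

We write $|v|$ for the pointed instance assembled from all pieces in the subtree of $v$.

By Lemma 5(c), the choice of members in (ii) is irrelevant. In a tree of finite depth, (ii) gives $|v|\in\lambda(v)$. The main lemma extends this to infinite depth.

**Lemma 8.** *If $v_0$ is the root of an $s$-tree and $R\in\lambda(v_0)$, then $|v_0|\uplus W\equiv R\uplus W$.*

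*Proof.* Suppose not. By Lemma 5(a), some finite context $C$ that contains a disjoint copy of $W$ distinguishes $|v_0|$ from $R$.

*Step 1: we may assume that all pieces and all branching degrees are finite.* We treat the nodes in breadth-first order and maintain a growing finite set of *protected* elements. Before treating $v$, protect the elements of $C$ and of all treated pieces. For each fact over these elements in the current model on $|v_0|\oplus C$, choose a derivation, unless one was chosen earlier, and protect its elements too.

Call a child of $v$ *kept* if its subtree contains a protected element other than the child's points. There are finitely many such children. Let $A$ consist of the points of $v$, the protected elements of its piece, and the points of the kept children. Regard the piece as pointed at $A$. Replace each other child $u$ by a marker on its points that names $\lambda(u)$ and the profile of $|u|$.

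Consider two substitutions. One turns each marker into a finite member of the named class, and the other turns it into a finite member of the named profile. By Lemmas 3–5, some finite marked piece yields the same two profiles over $A$ as the old one. We may require that its code uses only predicates that occurred in the old code, so that no marker touches a point of $v$. Install this piece, and replace each marker by a copy of an old subtree that had the same marker.

The first substitution shows that (ii) still holds at $v$. The second, together with Lemma 5(b), shows that no fact over protected elements changes. In particular, the chosen derivations remain valid.

An element occurs only in the piece where it first appears and in the children of that piece. So all input facts about it eventually lie in treated pieces or in $C$. The facts over treated pieces never change. Their union is closed under the rules, and each has its chosen derivation. By $(\ast)$, this union is the model on the limit instance. Hence the limit is an $s$-tree with the same root label and the same answer in the context $C$.

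*Step 2: an $s$-tree with finite pieces and finite branching assembles to an absorbed instance.* To *cap* a node $u$ means to replace its subtree by one leaf whose piece is a finite member of $\lambda(u)$. This gives an $s$-tree again. Capping all nodes at one depth produces a member of the root label, which is absorbed by (i). At a large enough depth, it changes no fact meeting a given finite set. So Lemma 7 applies.

*Step 3: constructing a switch.* Let $r$ exceed the number of pairs of classes with at most $w$ points. Cap the nodes at depth $r$ one at a time. At the end we have a member of $\lambda(v_0)$. So capping some node $v_r$ changes the answer in the context $C$. Consider the tree just before this change, and let $v_0,\dots,v_r$ be the path to that node.

For $1\le i\le r$, let $\gamma_i$ be assembled from the pieces outside the subtree of $v_i$, and point it at the points of $v_i$. Let $\gamma_i^C$ be $\gamma_i$ with $C$ attached at the root. There are $i<j$ with $\gamma_i\equiv\gamma_j$ and $\gamma_i^C\equiv\gamma_j^C$.

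Put $\alpha_0=\gamma_i$ and $\alpha_1=\gamma_i^C$. Let $e$ be assembled from the subtree of $v_i$ without that of $v_j$. Its ports are the points of $v_i$ and of $v_j$, which are disjoint. Let $\beta_0$ and $\beta_1$ be $|v_j|$ before and after capping $v_r$.

Since $\alpha_xe\equiv\alpha_x$, we have $t^k_{xy}\equiv t^1_{xy}$ for all $k\ge1$ and $x,y\in\{0,1\}$. By Step 2, the tracks $t^k_{00}$ and $t^k_{01}$ are absorbed. The tracks $t^k_{10}$ and $t^k_{11}$ contain a disjoint copy of $W$, so adding absorbed tracks does not affect their answers. These two answers differ and do not depend on $k$. Replacing the five components by finite ones of the same profile gives a switch, a contradiction. ∎

## 6 Complexity Results

We first obtain a rewriting that is correct on sufficiently acyclic instances.

**Proposition 2.** *If a GN query $L$ has no switch, then there are a number $N$ and a first-order sentence that agrees with $L$ on all $N$-acyclic instances.*

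*Proof.* We use induction on the maximal input arity $w$. Fixing the nullary input facts is a substitution, and there are finitely many ways to do so. By Lemmas 4 and 6(b), we may therefore assume that there are no nullary input predicates. For $w=0$, only the empty instance remains.

Let $w\ge1$, and let $q$ bound the number of variables per rule. Fix a class $s$ of $0$-pointed instances, with finite member $W$. We show that absorption by $s$ is first-order definable on sufficiently acyclic instances $T$.

For a nonempty face $\mathbf c$ of $T$, the *star* of $\mathbf c$ consists of the facts that meet $\mathbf c$, pointed at $\mathbf c$. Its *boundary faces* are its nonempty faces disjoint from $\mathbf c$. A *solution* assigns to each nonempty face $\mathbf c$ a class $\lambda(\mathbf c)$ of $|\mathbf c|$-pointed instances such that

- the members of $\lambda(\mathbf c)$ are absorbed by $s$, and
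- the star of $\mathbf c$ belongs to $\lambda(\mathbf c)$ once we add a disjoint copy of $W$ and attach a member of $\lambda(\mathbf d)$ at each boundary face $\mathbf d$.

We represent $\lambda$ by finitely many new predicates, which hold only on faces.

*Claim 1.* For some $N\ge q$, being a solution is a first-order property on $N$-acyclic instances.

Let the *link* of $\mathbf c$ be the code of its star, with a marker for $\lambda(\mathbf d)$ on each boundary face $\mathbf d$. Every fact of the star loses an argument in the code, so the link has arity at most $w-1$. It is uniformly first-order definable from $T$, $\lambda$ and $\mathbf c$.

The class of the instance in the second condition is determined by its answers in finitely many finite contexts. Each such answer is a query $\Gamma^{-1}(L)$ on the link. Here $\Gamma$ restores the points as hubs, adds $W$ and the context, and replaces the markers by finite members of their classes. By Lemmas 4 and 6(b), this is a GN query without a switch. By induction, all these queries are first-order on $N'$-acyclic instances, for some $N'$.

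It remains to see that links are $N'$-acyclic when $T$ is $(N'+w)$-acyclic. Given a set $B$ of at most $N'$ elements of the link, take a join tree for $B\cup\mathbf c$ in $T$. The nodes that meet $\mathbf c$ form a subtree, because one node contains all of $\mathbf c$. Deleting $\mathbf c$ from these nodes gives a join tree for $B$ in the link. This proves Claim 1.

*Claim 2.* An $N$-acyclic instance $T$ has at most one solution, and it has one iff it is absorbed by $s$.

Define the pointed instance $U(\mathbf c)$ by unfolding without end: take a fresh copy of the star of $\mathbf c$ and a disjoint copy of $W$, and attach $U(\mathbf d)$ at each boundary face $\mathbf d$.

Apart from the copies of $W$, the disjoint union of all $U(\mathbf c)$ covers $T$. To see this, consider a face $\mathbf d$ in a copy of the star of $\mathbf c$. A fact of $T$ over $\mathbf d$ either meets $\mathbf c$ and lies in this star, or lies in the star attached at its own arguments. So the projection is exact. A fact containing $\mathbf d$ lifts to the same star if $\mathbf d$ meets $\mathbf c$, to the star attached at $\mathbf d$ if $\mathbf d$ is a boundary face, and to some root if $\mathbf d$ is empty. By Lemma 1, $T$ is therefore absorbed iff every $U(\mathbf c)$ is.

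If $T$ is absorbed, then the classes of the $U(\mathbf c)$ form a solution, by Lemma 5(c). Conversely, a solution $\lambda$ makes each $U(\mathbf c)$ the assembly of an $s$-tree. Both $U(\mathbf c)$ and some member of $\lambda(\mathbf c)$ contain a disjoint copy of $W$. So Lemmas 8 and 1(a) give $U(\mathbf c)\in\lambda(\mathbf c)$. Hence $\lambda$ is unique and $T$ is absorbed. This proves Claim 2.

Let the sentence $\Phi_s$ say that $T$ is injective and $N$-acyclic and that $\lambda$ is a solution. By Claim 2, it defines $\lambda$ implicitly. By Beth's theorem, $\lambda$ has explicit first-order definitions in the models of $\Phi_s$. Substituting them into $\Phi_s$ gives a sentence over the input schema. On $N$-acyclic instances, it holds iff $T$ is absorbed by $s$.

There are finitely many classes $s$, so one $N$ serves for all. They form a semilattice under $\uplus$, and the class of $T$ is the least one that absorbs $T$. So membership in $L$ is a Boolean combination of the sentences obtained. ∎

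**Theorem 1.** *For every GN query $L$, exactly one of the following holds.*

1. *$L$ is first-order definable over all injective instances.*
2. *$L$ has a switch, and is LogSpace-hard on databases under first-order reductions.*

*Proof.* The cases exclude each other, since first-order queries are in $\mathrm{AC}^0$ and parity is not. By Lemma 6(a), it remains to treat a query $L$ without a switch.

Let $q$ bound the number of variables per rule. Add input predicates $\mathit{Bag}_1,\dots,\mathit{Bag}_q$ of arities $1,\dots,q$, which the program ignores. The resulting query $L^*$ has no switch, by Lemma 6(b). Let $N$ and $\varphi$ be given for $L^*$ by Proposition 2.

Let $I^*$ extend $I$ by making $\mathit{Bag}_i$ true on all $i$-tuples of distinct elements. Every set of at most $q$ elements is then a face, so $I^*$ is $q$-acyclic. It has an $N$-acyclic cover $U$. For every such cover, Lemma 1(b) gives
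$$I\in L\iff I^*\in L^*\iff U\in L^*\iff U\models\varphi .$$
Thus $I\in L$ iff some $N$-acyclic cover of $I^*$ satisfies $\varphi$, and $I\notin L$ iff some such cover satisfies $\neg\varphi$. With an extra sort for the cover, both conditions describe reducts of the models of a first-order sentence. By interpolation, $L$ is first-order definable. ∎

**Theorem 2.** *Let $O=(\Sigma,\preceq)$, where $\Sigma$ is guarded and stratified and $\preceq$ is any preference, and let $Q$ be a covered query. Then either $(O,Q)$ is first-order rewritable, or deciding $\langle D,O\rangle\models Q$ is LogSpace-hard for data complexity under first-order reductions. The second case holds iff the query $\{D^\flat:\langle D,O\rangle\models Q\}$ has a switch.*

*Proof.* Combine Proposition 1 and Theorem 1. A switch involves only finite instances, and the encoding $\flat$ is first-order in both directions. ∎

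The bound cannot be raised. Guarded rules express undirected reachability, which is LogSpace-complete (Reingold 2008). The theorem also shows that several stronger target languages give no further rewritings.

**Corollary 1.** *Under the assumptions of Theorem 2, $(O,Q)$ is first-order rewritable if its query*
*(a) is in $\mathrm{AC}^0[p]$ for a prime $p$, or*
*(b) is in uniform $\mathrm{NC}^1$ and this class differs from LogSpace, or*
*(c) is definable in relational algebra with grouping and aggregation over unordered data.*

*Proof.* The classes in (a) and (b) are closed under first-order reductions, and LogSpace is not contained in $\mathrm{AC}^0[p]$ (Smolensky 1987).

The queries in (c) are Hanf-local: for some $r$, they agree on any two databases related by a bijection that preserves isomorphism types of $r$-neighbourhoods (Hella et al. 2001). Suppose that there is a switch. Record its hubs and the named constants in the predicate names, and keep them as isolated marked elements. Decoding is first-order, so the query on these codes is still Hanf-local. For large $k$, exchanging the right halves of two tracks gives such a bijection between $t^k_{00}+t^k_{00}+t^k_{11}$ and $t^k_{00}+t^k_{01}+t^k_{10}$. These have different answers, a contradiction. ∎

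We now turn to full negation. Here a guarded rule set can verify that a guard holds on all tuples, after which guardedness no longer restricts it.

**Theorem 3.** *Let $K\in\mathrm{BH}$ be an isomorphism-closed class of databases over $\sigma$. There are a new predicate $G$, a guarded rule set $\Sigma$ without existential quantifiers, a partition $P$ and a nullary query $Q$ with the following property. For every database $D$ over $\sigma\cup\{G\}$, we have $\langle D,(\Sigma,\subseteq_P)\rangle\models Q$ iff $G$ is nonempty, $G$ holds on all tuples of elements of $D$, and the $\sigma$-part of $D$ is in $K$. If $K\in\mathrm{coNP}$, then $\Sigma$ can be chosen consistent with every such database.*

*Proof.* There are NP languages $L_1\supseteq\dots\supseteq L_k$ such that a string encodes a member of $K$ iff it lies in an odd number of them (Cai et al. 1988). Let $K_i$ consist of the databases with some encoding in $L_i$. This class is isomorphism-closed and in NP. The number of $K_i$ containing $D$ is the largest such count among the encodings of $D$, and all these counts have the same parity. So $D\in K$ iff $D$ lies in an odd number of the $K_i$.

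By Fagin's theorem (1974), membership of the $\sigma$-part in $K_i$ is expressed by a sentence $\exists\mathbf R_i\,\varphi_i$. We choose the tuples $\mathbf R_i$ disjoint. Let the arity $m\ge1$ of $G$ bound all arities and numbers of variables. The set $\Sigma_0$ contains three groups of guarded rules.

The first group guesses each $R\in\mathbf R_i$ by
$$G(\mathbf x),\mathsf{not}\,R'(\mathbf y)\to R(\mathbf y),\qquad G(\mathbf x),\mathsf{not}\,R(\mathbf y)\to R'(\mathbf y),$$
where $\mathbf y$ is a prefix of $\mathbf x$. It then evaluates $\varphi_i$ one subformula at a time, with $G$ as guard, and derives the nullary atom $\mathit{Ok}_i$ if $\varphi_i$ holds.

The second group collects the elements of $D$ in a unary predicate. With this as guard, it guesses sets $U_1,\dots,U_m$ in the same way, and it has the rules
$$
\begin{gathered}
U_j(x)\to N_j,\qquad G(\mathbf x),U_1(x_1),\dots,U_m(x_m)\to \mathit{Hit},\\
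N_1,\dots,N_m,\mathsf{not}\,\mathit{Hit}\to \mathit{Gap}.
\end{gathered}
$$
Some guess derives $\mathit{Gap}$ iff $G$ misses a tuple.

The third group derives $Q$ when $G$ is nonempty, $\mathit{Gap}$ is false, and an odd number of the $\mathit{Ok}_i$ hold.

The stable models of $\Sigma_0$ correspond to the guesses. Let $c_i$ be the rule $G(\mathbf x),\mathsf{not}\,\mathit{Ok}_i\to\bot$, and let $P=\langle\Sigma_0,\{c_1,\dots,c_k\}\rangle$. The guesses are independent. So there is one repair, consisting of $\Sigma_0$ and those $c_i$ that are individually consistent with it.

If $G$ is empty or misses a tuple, some stable model of this repair omits $Q$. Otherwise, each of its stable models contains $\mathit{Ok}_i$ exactly when the $\sigma$-part is in $K_i$. This proves the first assertion.

For $K\in\mathrm{coNP}$, use one sentence defining the complement of $K$ and omit the constraint. Derive $Q$ when $G$ is nonempty and both $\mathit{Gap}$ and $\mathit{Ok}_1$ are false. ∎

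**Corollary 2.** *For guarded rules with full negation and the preference $\subseteq$, some query is neither first-order rewritable nor LogSpace-hard under first-order reductions. First-order rewritability over a given data schema is undecidable.*

*Proof.* We use the coNP case of Theorem 3, where $\Sigma$ is its own only repair. The query constructed there is rewritable iff $K$ is first-order definable.

Let $K$ say that a unary relation has even size. The query is not rewritable. It lies in $\mathrm{AC}^0[2]$, so it is not LogSpace-hard. Now conjoin $K$ with a first-order sentence $\chi$, evaluated on a disjoint part of the schema. The rule set is computable from $\chi$, and the query is rewritable iff $\chi$ has no finite model. This is undecidable by Trakhtenbrot's theorem. ∎

The other two languages of Wan et al. are R-acyclic rules with R-stratified negation and with full negation. Both contain stratified Datalog, which can test that its input is a linear order of even size. This query is in $\mathrm{AC}^0[2]$ and is not first-order. Table 1 collects the results.

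| Rules | Negation | Always rewritable or LogSpace-hard? |
|---|---|---|
| guarded | stratified | yes (Theorem 2) |
| guarded | full | no (Corollary 2) |
| R-acyclic | R-stratified | no |
| R-acyclic | full | no |

*Table 1: The gap for covered queries under rule repair semantics. Hardness refers to data complexity and first-order reductions.*

## 7 Related Work and Conclusions

The closest earlier result is the gap theorem of Larose and Tesson (2009). Dorochko and Wrona (2026) extended it to a class of infinite-domain constraint satisfaction problems, which are again closed under inverse homomorphisms. Barceló et al. (2018) showed that first-order rewritability is 2ExpTime-complete for frontier-guarded rules without negation. Bárány, ten Cate and Otto (2012) decided boundedness for GN-Datalog, and Benedikt, Bourhis and Vanden Boom (2019) studied definability within guarded fixpoint logics. These three papers concern recognizing definable queries, whereas we bound the data complexity of the remaining ones from below.

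Several of our ingredients have precedents. Exchanging the ends of long tracks goes back to the swap characterizations of first-order logic on words and trees; see Benedikt and Segoufin (2009). The classes of Section 4 follow the Myhill–Nerode method. Theorem 3 uses the encoding of existential second-order logic by stable models (Schlipf 1995). Lutz and Wolter (2017) proved related non-dichotomy and undecidability results for description logics with functional roles.

We have shown that, for guarded stratified rules and covered queries, a switch is the only obstruction to first-order rewriting under rule repairs, and that it always causes LogSpace-hardness. With full negation there is no such gap. Our proof gives no bound on the size of a rewriting, and it does not classify the queries between LogSpace and PTime. It also relies on finite derivations, so whether the gap holds under the well-founded semantics is left open.

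## References

Bárány, V.; ten Cate, B.; and Otto, M. 2012. Queries with guarded negation. *PVLDB* 5(11).

Bárány, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. *Journal of the ACM* 62(3).

Barceló, P.; Berger, G.; Lutz, C.; and Pieris, A. 2018. First-order rewritability of frontier-guarded ontology-mediated queries. In *IJCAI*.

Benedikt, M.; Bourhis, P.; and Vanden Boom, M. 2019. Definability and interpolation within decidable fixpoint logics. *Logical Methods in Computer Science* 15(3).

Benedikt, M., and Segoufin, L. 2009. Regular tree languages definable in FO and in FO$_{mod}$. *ACM Transactions on Computational Logic* 11(1).

Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems* 39(4).

Cai, J.; Gundermann, T.; Hartmanis, J.; Hemachandra, L.; Sewelson, V.; Wagner, K.; and Wechsung, G. 1988. The Boolean hierarchy I: Structural properties. *SIAM Journal on Computing* 17(6).

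Calì, A.; Gottlob, G.; and Lukasiewicz, T. 2012. A general Datalog-based framework for tractable query answering over ontologies. *Journal of Web Semantics* 14.

Dorochko, L., and Wrona, M. 2026. Constraint satisfaction problems over finitely bounded homogeneous structures: A dichotomy between FO and L-hard. Preprint.

Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*.

Feferman, S. 1968. Lectures on proof theory. In *Proceedings of the Summer School in Logic, Leeds 1967*.

Hella, L.; Libkin, L.; Nurmonen, J.; and Wong, L. 2001. Logics with aggregate operators. *Journal of the ACM* 48(4).

Immerman, N., and Landau, S. 1995. The complexity of iterated multiplication. *Information and Computation* 116(1).

Kurucz, A.; Ryzhikov, V.; Savateev, Y.; and Zakharyaschev, M. 2023. Deciding FO-rewritability of regular languages and ontology-mediated queries in linear temporal logic. *Journal of Artificial Intelligence Research* 76.

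Larose, B., and Tesson, P. 2009. Universal algebra and hardness results for constraint satisfaction problems. *Theoretical Computer Science* 410(18).

Lutz, C., and Sabellek, L. 2022. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artificial Intelligence* 308.

Lutz, C., and Wolter, F. 2017. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13(4).

Reingold, O. 2008. Undirected connectivity in log-space. *Journal of the ACM* 55(4).

Schlipf, J. 1995. The expressive powers of the logic programming semantics. *Journal of Computer and System Sciences* 51(1).

Smolensky, R. 1987. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *STOC*.

Wan, H.; Zhang, H.; Xiao, P.; Huang, H.; and Zhang, Y. 2016. Query answering with inconsistent existential rules under stable model semantics. In *AAAI*. arXiv:1602.05699.
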